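# Depth versus Width in Graph Convolutional Neural Networks under Stochastic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph convolutional neural network (GCNN) that runs over a physical network loses links at random. The known stability bounds for this setting grow with the number of layers, and have been read as an argument for shallow architectures. This paper fixes the task and asks which architectures can perform it. For every Lipschitz frequency response, we determine the width that an $L$-layer GCNN needs to implement it on all normalized weighted graphs, up to polynomial factors and a small slack in the accuracy. The lower bound allows arbitrary filter orders, coefficients and Lipschitz nonlinearities, and a ReLU network attains it. When links are sampled with a fixed probability $p\in[1/2,1)$ and $L=o(N/\log N)$, the hardest filters of order $N$ need width $\exp((\kappa(p)+o(1))N/L)$, where $\kappa(p)$ is a complete elliptic integral. On the nominal graph, one layer with one feature suffices. Link losses therefore create an exponential advantage for depth.

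## 1. Introduction

GCNNs combine graph filters with pointwise nonlinearities, so they can be evaluated by exchanges between neighboring nodes. When the links are unreliable, each exchange takes place over a different random subgraph. A designer who needs a given number of exchanges can spend them on a few layers of long filters or on many layers of short ones. This paper determines how that choice affects robustness.

Stability to deterministic perturbations was studied in [1]. The work in [2] analyzed the mean and variance of graph filters under random edge sampling. Gao, Isufi and Ribeiro [3] bounded the mean square deviation of a GCNN with $L$ layers and $F$ features to first order in the link loss probability. Their constant is proportional to $L^2F^{2L-2}$, and they suggest that a robust design should favor features over layers. The works in [4, 5] train over random graphs and bound the output variance, and [5] infers from its bound a trade-off between robustness and discrimination. More recently, [6] gave bounds that account for the distribution of the input.

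These results are upper bounds for a given network, and they do not hold the input-output map fixed as the architecture varies. They cannot tell whether a task is within reach of a shallow network with better coefficients or a better nonlinearity. We know of no lower bound of this kind for link losses. Depth separations for noiseless networks [7, 8] do not apply, because a single noiseless filter solves our tasks. Our contributions are the following.

(i) *Necessary width (Section 3).* We assign a complex gain $M$ to each frequency response. Every GCNN that implements the response needs width of order at least $(1-p)M^{2/L}$ [Thm. 1]. The proof constructs graphs on which any nonlinearity acts as a linear map plus distortion, and then limits what one layer can achieve.

(ii) *Sufficient width (Section 4).* A ReLU network attains this bound up to polynomial factors [Thm. 2]. The guarantee has no remainder term and does not depend on the size or the degrees of the graph.

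(iii) *The sharp exponent (Section 5).* We evaluate the trade-off for filters of order $N$ [Cor. 1]. At a fixed loss probability, polynomial width suffices for all of them if and only if $L=\Omega(N/\log N)$.

The lower bound combines Bussgang's linearization [9], the conditioning method of approximate message passing [10, 11], and a martingale embedding from [12]. State evolution was used for lower bounds on first order estimation methods in [13]. The construction uses conformal transplantation [14], evaluation of polynomials in blocks [15], and redundant bundles [16]. Section 6 concludes the paper, and the appendices contain the proofs.

## 2. Implementing a Frequency Response under Link Losses

A *shift operator* $\mathbf S$ is a real symmetric matrix of any size $n$, with zero diagonal and $\|\mathbf S\|_2\le1$. It is thus a normalized adjacency matrix whose weights may have either sign. A realization $\mathbf S_k$ of the random edge sampling (RES) model keeps each edge independently with probability $p\in(0,1)$. We write $q=1-p$ and $\bar{\mathbf S}_k=\mathbf S_k/p$, so that $\mathbb E\bar{\mathbf S}_k=\mathbf S$.

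A filter of order $K$ run over such realizations is $\tilde{\mathbf H}=\sum_{k=0}^Kh_k\mathbf S_k\cdots\mathbf S_1$. The GCNN has one input $\mathbf x_0^1=\mathbf x$ and computes

$$
\mathbf u_\ell^f=\sum_{g=1}^{F_{\ell-1}}\tilde{\mathbf H}_\ell^{fg}\mathbf x_{\ell-1}^g,\qquad
\mathbf x_\ell^f=\sigma_\ell^f(\mathbf u_\ell^f),\qquad
\tilde{\boldsymbol\Phi}(\mathbf x;\mathbf S)=\sum_{f=1}^Fw_f\mathbf x_L^f. \tag{1}
$$

Here $F_0=1$, $F_\ell=F$ for $1\le\ell\le L$, and the $\sigma_\ell^f$ are pointwise Lipschitz functions. The linear readout needs no communication, and it includes the single output feature of [3] as a special case.

As in [3, 4], each filter has its own sequence of realizations, and we take all realizations to be independent. We also consider *shared realizations*, where the filters of a layer use one common sequence. This describes features that travel in the same packet.

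Throughout, the target response $h:[-1,1]\to[-1,1]$ is Lipschitz with constant $C_h\ge1$.

**Definition 1 (Stable implementation).** A GCNN *implements $h$ with accuracy $\epsilon$* if

$$
\mathbb E\|\tilde{\boldsymbol\Phi}(\mathbf x;\mathbf S)-h(\mathbf S)\mathbf x\|^2\le\epsilon^2\|\mathbf x\|^2 \tag{2}
$$

for every shift operator $\mathbf S$ and every signal $\mathbf x$.

The parameters may depend on $p$, so networks trained over random graphs are covered. They may not depend on the graph. The cost of (2) turns out to be governed by one number.

**Definition 2 (Complex gain).** Let $\mathbb D_p=\{z\in\mathbb C:|z|<p^{-1/2}\}$. The *complex gain* $M_\epsilon=M_\epsilon(h,p)$ is the least $M\ge1$ for which some analytic function $\psi$ satisfies

$$
|\psi|\le M\ \text{ on }\mathbb D_p,\qquad|\psi-h|\le\epsilon\ \text{ on }[-1,1].
$$

For $\epsilon>0$, the gain is finite by the Weierstrass theorem and is attained by Montel's theorem. Averaging $\psi(z)$ with $\overline{\psi(\bar z)}$, we may take $\psi$ real on the real axis.

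## 3. Necessary Width

A nonlinear network could try to detect errors or to vote among its features. To rule out every such strategy, we use graphs on which the whole network has a frequency response.

### 3.1. Frequency Response of a Nonlinear GCNN

Let $\Lambda\subset[-1,1]$ be a finite symmetric set containing $\pm1$. Let $\nu$ be a symmetric probability measure on $\Lambda$, with positive rational masses and $\nu(\{\pm1\})\ge1-\delta$. Let $\mathbf Y$ be a diagonal matrix with spectral distribution $\nu$, conjugated by a Haar orthogonal matrix. For $\alpha:\Lambda\to\mathbb R$ with $\int\alpha^2d\nu=1$ and an independent standard Gaussian vector $\boldsymbol\gamma_1$, set

$$
\mathbf S=\frac{\mathbf Y-\operatorname{diag}\mathbf Y}{1+\max_i|Y_{ii}|},\qquad
\mathbf x=\alpha(\mathbf Y)\boldsymbol\gamma_1,\qquad
s^2=\frac qp\int\lambda^2d\nu. \tag{3}
$$

We fix the GCNN and let $n\to\infty$ through admissible sizes. A *signal* will mean a fixed linear combination of $\mathbf x$, $h(\mathbf S)\mathbf x$ and the vectors computed in (1), including the intermediate shifts.

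**Lemma 1.** *Consider a GCNN run on (3). There is a Euclidean space, consisting of the span of a unit vector $e_0$ and one orthogonal block for each RES realization, with the following property. Each signal $\mathbf u$ has a response $R[\mathbf u]$, which is a function from $\Lambda$ to this space and is linear in $\mathbf u$, such that:*

*(a) The power $\|\mathbf u\|^2/n$ converges in probability to a constant $P[\mathbf u]\ge\int|R[\mathbf u]|^2d\nu$. Also $R[\mathbf x]=\alpha e_0$ and $R[h(\mathbf S)\mathbf x]=h\alpha e_0$.*

*(b) If $\mathbf u$ is a linear combination of the vectors shifted by $\mathbf S_k$, then*

$$
R[\bar{\mathbf S}_k\mathbf u](\lambda)=\lambda R[\mathbf u](\lambda)+sJ_k[\mathbf u],\qquad|J_k[\mathbf u]|^2=P[\mathbf u].
$$

*The vector $J_k[\mathbf u]$ lies in the block of $\mathbf S_k$, and all earlier responses are orthogonal to this block.*

*(c) The response $R[\mathbf x_\ell^f]$ is a linear combination, with constant coefficients, of $R[\mathbf u_\ell^f]$, $R[\mathbf x]$ and the $R[\mathbf u_{\ell'}^g]$ with $\ell'<\ell$.*

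*Proof.* See Appendix A. ∎

The response records how the input and each source of link noise reach a signal. By (c), a nonlinearity applies the same linear operation to all of them.

Let $\mathcal V_\ell$ be the space of formal linear combinations of $\mathbf x$ and the $\mathbf u_{\ell'}^g$ with $\ell'\le\ell$. Using (c), fix $\hat{\mathbf x}_\ell^f\in\mathcal V_{\ell-1}+\mathbb R\mathbf u_\ell^f$ with the same response as $\mathbf x_\ell^f$, and put $\hat{\mathbf x}_0^1=\mathbf x$. Define polynomials $\psi[\mathbf v]$, linear in $\mathbf v\in\mathcal V_L$, by

$$
\psi[\mathbf x]=1,\qquad\psi[\mathbf u_\ell^f](z)=\sum_{g,k}h_{\ell k}^{fg}(pz)^k\,\psi[\hat{\mathbf x}_{\ell-1}^g](z). \tag{4}
$$

By (b) and induction, the $e_0$ coordinate of $R[\mathbf v]$ equals $\alpha\psi[\mathbf v]$ on $\Lambda$.

### 3.2. The Limit on Each Layer

The next lemma shows that $\psi[\mathbf v]$ can be large at a complex frequency only if $\mathbf v$ carries much power at the frequencies $\pm1$.

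**Lemma 2.** *Let $\beta=1+s^2(1-\delta)$, $0<r<\sqrt\beta$ and $\alpha(\pm1)^2\ge\theta>0$. Put*

$$
A=\frac{(r+1)^2}{(\beta-1)(1-r^2/\beta)},\qquad\Gamma_\ell=\frac{(F(1+A))^\ell}{\theta}.
$$

*Then, for all $\mathbf v\in\mathcal V_\ell$, $|z|\le r$ and $\mu=\pm1$,*

$$
|\psi[\mathbf v](z)|^2\le\Gamma_\ell\,|R[\mathbf v](\mu)|^2. \tag{5}
$$

*With shared realizations, $F$ may be replaced by $1$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $p,\epsilon,\eta\in(0,1)$. Consider a GCNN with $L$ layers, $F$ features, and arbitrary filter order, coefficients and Lipschitz nonlinearities. If it implements $h$ with accuracy $\epsilon$, then*

$$
F\ \ge\ \frac{\eta^2}{48\,C_h}\,(1-p)\,M_{\epsilon+\eta}^{2/L}. \tag{6}
$$

*With shared realizations, (6) holds with $1$ in place of $F$. If the nonlinearities vanish and are differentiable at $0$, both conclusions hold even when (2) is assumed only for a single edge with weight in $[0,1]$.*

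*Proof.* See Appendix C. ∎

Thus each layer contributes a factor of order at most $\sqrt{F/(1-p)}$ to the complex gain. The filter order does not appear in (6), so longer filters cannot replace layers. With shared realizations, additional features cannot replace them either.

## 4. Sufficient Width

The disc $\mathbb D_p$ also governs what a single filter can do.

**Lemma 3.** *Let $\Psi(z)=\sum_k\Psi_kz^k$ have real coefficients and satisfy $|\Psi|\le B$ on $\mathbb D_p$. For $0<b<1$, consider the filter with coefficients $h_k=\Psi_k(b/p)^k$, $k\le K$. For every shift operator and signal,*

$$
\|\mathbb E\tilde{\mathbf H}\mathbf x-\Psi(b\mathbf S)\mathbf x\|\le\frac{Bb^{K+1}}{1-b}\|\mathbf x\|,\qquad
\mathbb E\|\tilde{\mathbf H}\mathbf x-\mathbb E\tilde{\mathbf H}\mathbf x\|^2\le\frac{qB^2}{(1-b)^2}\|\mathbf x\|^2.
$$

*Proof.* See Appendix D. ∎

To match Theorem 1, we divide a response of gain $M$ into $L$ stages of gain about $M^{1/L}$. Each stage then averages about $qM^{2/L}$ independent copies of its filter.

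**Theorem 2.** *Let $1/2\le p<1$ and $0<\eta<\epsilon<1$. Put*

$$
M=M_{\epsilon-\eta},\qquad\Xi=\frac{LC_h}{\eta}\,\log\frac e{1-p}\,\log(eM).
$$

*For an absolute constant $c$, some ReLU GCNN with $L$ layers, filter order at most $c\,\Xi^c$ and width*

$$
F\ \le\ c\,\Xi^c\big(1+(1-p)M^{2/L}\big) \tag{7}
$$

*implements $h$ with accuracy $\epsilon$. The same holds with shared realizations if $(1-p)M^{2/L}\le1/(c\,\Xi^c)$.*

*Proof.* See Appendix E. ∎

Up to polynomial factors and the slack $\eta$, the least width is therefore $\max\{1,(1-p)M_\epsilon^{2/L}\}$. This holds for each response separately.

## 5. The Trade-off between Depth and Width

Let $F^\star(h)$ be the least width with which $L$ layers implement $h$ with accuracy $\epsilon$, under independent realizations. Let $T_N$ be the Chebyshev polynomial of degree $N$, and define

$$
\kappa(p)=\int_0^{\pi/2}\frac{dt}{\sqrt{\cos^2t+p^2\sin^2t}}.
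$$

This function decreases to $\pi/2$ as $p\to1$.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $N\to\infty$. Uniformly for $1\le L\le N$ and $e^{-N^2}\le1-p\le1/2$,*

$$
\log F^\star(T_N)=\max\Big\{0,\ \frac{\kappa(p)N}{L}-\log\frac1{1-p}\Big\}+o\Big(\frac NL\Big)+O(\log N). \tag{8}
$$

*The right side is an upper bound on $\log F^\star(h)$ for every polynomial $h$ of degree at most $N$ with $|h|\le1$ on $[-1,1]$.*

*Proof.* See Appendix F. ∎

The result has three consequences for design.

(1) *Depth and width.* At a fixed loss probability, $T_N$ has an implementation of polynomial width if and only if $L=\Omega(N/\log N)$. Well below this depth, halving the number of layers essentially squares the required width.

(2) *Depth and link quality.* Let $L=o(N/\log N)$, and let the width be a sufficiently large fixed power of $N$. The largest tolerable loss probability in $(0,1/2]$ is then $\exp(-(\pi/2+o(1))N/L)$.

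(3) *Nonlinearity.* No Lipschitz nonlinearity gives a better exponent than the ReLU.

The exponential cost is not peculiar to oscillating responses.

**Example 1.** Suppose that $h$ takes the values $0$ and $1$ at two frequencies in $[-1/2,1/2]$ at distance $\Delta$. Let $\psi$ attain $M=M_{1/4}$. Since $\tanh$ maps the strip $|\operatorname{Im}u|<\pi/4$ onto the unit disc, the three lines theorem gives $|\psi(\tanh u)|\le2M^{4|\operatorname{Im}u|/\pi}$. Cauchy's estimate with radius $1/(2\log(eM))$ then gives $|\psi'|\le11\log(eM)$ on $[-1/2,1/2]$. Hence $\log(eM)\ge1/(22\Delta)$. By Theorem 1, accuracy $1/8$ requires

$$
F=\Omega\big((1-p)\,C_h^{-1}e^{1/(11\Delta L)}\big).
$$

**Remark 1 (First order bounds can miss the trade-off).** Take shared realizations, identity nonlinearities and $h=\sum_{a\le N}h_a\lambda^a$. Let the first layer compute $\mathbf z_a=\mathbf S_a\cdots\mathbf S_1\mathbf x$. Let the second compute $\mathbf y=\sum_ah_a\mathbf z_a$ and the defects $\mathbf d_a=\mathbf S_1'\mathbf z_a-\mathbf z_{a+1}$. Let the third output

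$$
\mathbf y+\sum_{a+k<N}h_{a+k+1}\mathbf S_k''\cdots\mathbf S_1''\mathbf d_a.
$$

A single loss in the first layer is corrected exactly, because the sum telescopes. A single loss in the third has no effect, because the defects vanish.

Losing edge $e$ in the second layer gives the error $-\sum h_{a+k+1}\mathbf S^k\mathbf E_e\mathbf S^a\mathbf x$, where $\mathbf E_e$ is the part of $\mathbf S$ on $e$. In the eigenbasis of $\mathbf S$, this sum multiplies the entries of $\mathbf E_e$ by divided differences of $h$. The error is thus at most $C_h\|\mathbf E_e\|_F\|\mathbf x\|$. Summing over edges bounds the mean square error by

$$
nC_h^2(1-p)\|\mathbf x\|^2+O((1-p)^2),
$$

which has the form of the bound in [3]. For $T_N$ the constant is only $nN^4$. Yet Theorem 1 and Appendix F show that this network violates (2) on a single edge unless $1-p\le e^{-(\pi/6-o(1))N}$.

## 6. Conclusions

We determined how depth, width and link reliability trade against each other when a GCNN must implement a given frequency response. The trade-off is governed by the $L$th root of the complex gain. It is compatible with the upper bound of [3], but for sharp filters it reverses the preference for shallow networks drawn from that bound.

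For nonlinearities with a kink at the origin, such as the ReLU, our lower bound uses large graphs with signed weights. Whether it holds for these nonlinearities on graphs with nonnegative weights remains open. We have not treated Laplacian shift operators.

## Appendix A. Proof of Lemma 1

Limits and the symbols $o,O$ are understood in probability. Every column of a shift operator has norm at most $1$. Hence, for any vector $\mathbf u$ and a fresh realization,

$$
\mathbb E\|(\bar{\mathbf S}_k-\mathbf S)\mathbf u\|^2=\frac qp\sum_{i,j}S_{ij}^2u_j^2\le\frac qp\|\mathbf u\|^2. \tag{9}
$$

**Step 1: The weights are evenly spread.** The Haar matrix may be taken in $SO(n)$. A function on $SO(n)$ that is $a$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/a^2}$ [17]. Each $Y_{ij}$ is $2$-Lipschitz and has mean zero, since $\nu$ is symmetric. Therefore $\max|Y_{ij}|\to0$ and $\|\mathbf S-\mathbf Y\|_2\to0$. By polynomial approximation, $\|h(\mathbf S)-h(\mathbf Y)\|_2\to0$ as well.

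Let $m_2=\int\lambda^2d\nu$ and $W_{ij}=S_{ij}^2-m_2/n$. For sign vectors $\mathbf a,\mathbf b$, the function $\sum a_ib_jY_{ij}^2$ is $4\sqrt n$-Lipschitz. A deviation of $tn$ thus has probability at most $2e^{-c't^2n^2}$, which allows a union bound over the $4^n$ pairs.

The matrix $(\mathbb EY_{ij}^2)$ has row sums $m_2$, equal off-diagonal entries, and diagonal entries tending to zero. Also $\sum|S_{ij}^2-Y_{ij}^2|=o(n)$. It follows that $\|\mathbf W\|_{\infty\to1}=o(n)$, while $\|\mathbf W\|_{1\to1}\le2$. Splitting a vector into its entries above and below a large constant gives

$$
\|\mathbf W\mathbf y\|_1=o(n)\quad\text{whenever }\|\mathbf y\|^2=O(n). \tag{10}
$$

Here $\mathbf y$ may depend on $\mathbf S$.

**Step 2: Link losses add Gaussian noise.** Let $\mathbf Z\in\mathbb R^{n\times d}$, with $d$ fixed, have rows $z_i$. Suppose that $\mathbf Z^\top\mathbf Z/n\to\mathbf I$ and $\sum|z_i|^4=O(n)$. We claim that a fresh realization can be coupled with a standard Gaussian matrix $\mathbf G$, independent of $\mathbf Y$ and of everything drawn earlier, so that

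$$
\|(\bar{\mathbf S}_k-\mathbf S)\mathbf Z-s\mathbf G\|_F^2=o(n). \tag{11}
$$

Condition on the past and write $(\bar{\mathbf S}_k-\mathbf S)\mathbf Z=\sum_e\xi_e\mathbf a_e$ as a vector in $\mathbb R^{nd}$. The $\xi_e\in\{-1,q/p\}$ are independent and centered. For $e=\{i,j\}$, rows $i$ and $j$ of $\mathbf a_e$ are $S_{ij}z_j$ and $S_{ij}z_i$, and the other rows vanish. Thus

$$
\sum_e|\mathbf a_e|^4\le2\max_{i,j}S_{ij}^2\sum_i|z_i|^4=o(n). \tag{12}
$$

Represent the $\xi_e$ by independent Brownian motions stopped at their exit times $\tau_e$ from $(-1,q/p)$. On an enlarged probability space, the sum equals $\int\mathbf C_t^{1/2}d\mathbf B_t$, where $\mathbf B_t$ is a Brownian motion and $\mathbf C_t=\sum_e1\{t<\tau_e\}\mathbf a_e\mathbf a_e^\top$.

As in [12], compare it with the Gaussian vector $\int(\mathbb E\mathbf C_t)^{1/2}d\mathbf B_t$, which has the same covariance $\mathbf C$. The Powers–Størmer inequality states that $\|\mathbf P^{1/2}-\mathbf Q^{1/2}\|_F^2\le\|\mathbf P-\mathbf Q\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the trace norm. The mean square distance between the two vectors is therefore at most

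$$
\sqrt{nd}\int_0^\infty\mathbb E\|\mathbf C_t-\mathbb E\mathbf C_t\|_F\,dt
\le\Big(nd\sum_e|\mathbf a_e|^4\Big)^{1/2}\int_0^\infty\Pr[\tau_e>t]^{1/2}dt=o(n).
$$

The last integral is finite because exit times have exponential tails.

The diagonal blocks of $\mathbf C$ are $(q/p)\sum_jS_{ij}^2z_jz_j^\top$. By (10), their distances from $s^2\mathbf I_d$ sum to $o(n)$. The off-diagonal blocks are $(q/p)S_{ij}^2z_jz_i^\top$. By (12), they form a matrix of Frobenius norm $o(\sqrt n)$, and hence of trace norm $o(n)$. So $\|\mathbf C-s^2\mathbf I\|_*=o(n)$. Writing the Gaussian vector as $\mathbf C^{1/2}\mathbf G$ and applying Powers–Størmer again proves (11).

**Step 3: The action of $\mathbf Y$.** We construct independent standard Gaussian vectors $\boldsymbol\gamma_1,\boldsymbol\gamma_2,\dots$ as the computation proceeds. A *profile* is a Lipschitz function $\mathsf u$ of finitely many standard Gaussian variables, viewed as an element of $L^2$. A vector $\mathbf u$ *has profile* $\mathsf u$ if $\|\mathbf u-\mathsf u(\boldsymbol\gamma)\|^2=o(n)$, where $\mathsf u$ is applied node by node. By the law of large numbers, inner products of such vectors, divided by $n$, converge to the inner products of their profiles.

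We maintain a list of unit profiles $e$, called *sources*. Each has a linear isometry $I_e$ from $L^2(\nu)$ into the profiles, with $I_e1=e$. The ranges are mutually orthogonal, and we denote their sum by $\mathcal K$. We also maintain two properties:

- The profile $I_e\phi$ is linear in the Gaussian variables whenever $\int\phi\,d\nu=0$.
- There is a vector $\mathbf y_e$ such that $\phi(\mathbf Y)\mathbf y_e$ has profile $I_e\phi$ for every $\phi$.

By the second property, both $\mathbf Y$ and $\mathbf S$ take the profile $\sum_eI_e\phi_e$ to $\sum_eI_e(\lambda\phi_e)$.

Any unit profile $e\perp\mathcal K$ in the variables introduced so far can be added to the list, as follows. Let $\mathcal K_n$ be the span of the vectors $\phi(\mathbf Y)\mathbf y_{e'}$ of the earlier sources. It is $\mathbf Y$-invariant and has bounded dimension. Let $\mathbf y_e$ be the projection of $e(\boldsymbol\gamma)$ on $\mathcal K_n^\perp$. It has profile $e$.

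Condition on the vectors $\phi(\mathbf Y)\mathbf y_{e'}$ and on the Gaussian vectors introduced so far. The conditional law of $\mathbf Y$ is invariant under conjugation by orthogonal maps that fix $\mathcal K_n$ pointwise. This follows by induction, because such a conjugation preserves all the revealed vectors. The Gaussian vectors reveal nothing more: each is either independent of $\mathbf Y$ and the past, or is built, as below, from revealed vectors and independent randomness.

Consequently, $\mathbf y_e$ is uniformly oriented relative to the eigenspaces of $\mathbf Y$ in $\mathcal K_n^\perp$. These have dimensions $n\nu(\{\lambda\})-O(1)$, so

$$
\langle\phi(\mathbf Y)\mathbf y_e,\phi'(\mathbf Y)\mathbf y_e\rangle/n\to\int\phi\phi'\,d\nu\quad\text{for all }\phi,\phi'\in L^2(\nu).
$$

Take an orthonormal basis $1,\phi_1,\dots,\phi_m$ of $L^2(\nu)$. Apply Gram–Schmidt, with normalization $\sqrt n$, to $\mathbf y_e,\phi_1(\mathbf Y)\mathbf y_e,\dots,\phi_m(\mathbf Y)\mathbf y_e$. This moves each vector by $o(\sqrt n)$. By invariance, the last $m$ vectors become a uniform frame orthogonal to $\mathcal K_n$ and $\mathbf y_e$.

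The same law arises by projecting and orthogonalizing $m$ fresh Gaussian vectors, which also moves them by $o(\sqrt n)$. Couple the two frames to be equal, using independent randomness. Defining $I_e\phi_1,\dots,I_e\phi_m$ as the new Gaussian variables maintains both properties.

**Step 4: Running the GCNN.** The first source $e_0$ is the variable of $\boldsymbol\gamma_1$. Then $\mathbf x$ and $h(\mathbf S)\mathbf x$ have profiles $I_{e_0}\alpha$ and $I_{e_0}(h\alpha)$. In each layer, we perform all shifts before any nonlinearity.

For a realization $\mathbf S_k$, take an orthonormal basis of the span of the profiles that it shifts. Apply Step 2 to this basis evaluated at $\boldsymbol\gamma$. The fourth moment condition holds because profiles are Lipschitz. By (9), the difference between a vector and its evaluated profile contributes only $o(n)$. Thus $(\bar{\mathbf S}_k-\mathbf S)\mathbf u$ has profile $sJ_k[\mathbf u]$, where $J_k$ maps the span isometrically into the span of the new Gaussian variables. Add these variables as sources.

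A feature $\sigma(\mathbf u)$ has profile $\sigma(\mathsf u)$. If its component orthogonal to $\mathcal K$ is nonzero, normalize that component and add it as a *distortion source*. At this point $\mathcal K$ contains every Gaussian variable introduced so far, so a distortion source is orthogonal to all linear profiles. All other sources are linear.

Every signal now has a profile $\sum_eI_e\phi_e$. Define

$$
R[\mathbf u](\lambda)=\sum_{e\text{ linear}}\phi_e(\lambda)\,e.
$$

Statements (a) and (b) follow from the construction.

**Step 5: The nonlinearity.** Let $\Pi$ be the orthogonal projection on the linear profiles. For a linear source $e$, the range of $I_e$ consists of linear profiles. Hence $R[\mathbf u]$ is a linear function of $\Pi\mathsf u$.

Let $\mathcal G_\ell$ be the span of $\mathsf x$ and the $\Pi\mathsf u_{\ell'}^g$ with $\ell'\le\ell$. We show by induction that the distortion sources of the first $\ell$ layers are measurable with respect to $\mathcal G_\ell$.

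The difference $\mathsf u_\ell^f-\Pi\mathsf u_\ell^f$ is a combination of distortion sources from earlier layers. So $\mathsf x_\ell^f$ is measurable with respect to the Gaussian space $\mathcal G_{\ell-1}+\mathbb R\,\Pi\mathsf u_\ell^f$. A linear profile orthogonal to this space is centered and independent of it. Therefore

$$
\Pi\mathsf x_\ell^f\in\mathcal G_{\ell-1}+\mathbb R\,\Pi\mathsf u_\ell^f,
$$

which gives (c). The new distortion source is a combination of $\mathsf x_\ell^f$, $\Pi\mathsf x_\ell^f$ and previous distortion sources. It is thus measurable with respect to $\mathcal G_\ell$, which closes the induction. ∎

## Appendix B. Proof of Lemma 2

Let $m(\mathbf u)=\min_{\mu=\pm1}|R[\mathbf u](\mu)|$. Lemma 1 gives

$$
P[\mathbf u]\ge(1-\delta)\,m(\mathbf u)^2,\qquad m(\bar{\mathbf S}_k\mathbf u)^2\ge\beta\,m(\mathbf u)^2. \tag{13}
$$

We prove (5) by induction on $\ell$, together with the stronger claim that it holds with $\Gamma_\ell/F_\ell$ when $\mathbf v=\hat{\mathbf x}_\ell^f$. The case $\ell=0$ follows from $\alpha(\pm1)^2\ge\theta$.

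Write $\mathbf v\in\mathcal V_\ell$ as a sum over the filters of layer $\ell$ that it involves:

$$
\mathbf v=\mathbf v'+\sum_{j=1}^{J}\sum_{k=0}^Ka_{jk}\bar{\mathbf S}_{jk}\cdots\bar{\mathbf S}_{j1}\mathbf y_j.
$$

Here $\mathbf v'\in\mathcal V_{\ell-1}$, and each $\mathbf y_j$ is a feature of layer $\ell-1$. In general $J\le FF_{\ell-1}$, and for $\mathbf v=\hat{\mathbf x}_\ell^f$ we have $J\le F_{\ell-1}$. Fix $\mu=\pm1$ and set

$$
t_{jk}=\sum_{i\ge k}a_{ji}\mu^{i-k},\qquad\mathbf w=\mathbf v'+\sum_jt_{j0}\hat{\mathbf y}_j\in\mathcal V_{\ell-1}.
$$

By Lemma 1(b), the noise of $\mathbf S_{jk}$ enters $R[\mathbf v](\mu)$ with coefficient $st_{jk}$. The blocks are orthogonal, so (13) gives

$$
\begin{aligned}
|R[\mathbf v](\mu)|^2&=|R[\mathbf w](\mu)|^2+s^2\sum_j\sum_{k\ge1}t_{jk}^2\,P[\bar{\mathbf S}_{j,k-1}\cdots\bar{\mathbf S}_{j1}\mathbf y_j]\\
&\ge|R[\mathbf w](\mu)|^2+(\beta-1)\sum_j\sum_{k\ge1}\beta^{k-1}t_{jk}^2\,m(\mathbf y_j)^2.
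\end{aligned} \tag{14}
$$

The same coefficients appear in Horner's identity

$$
\sum_ka_{jk}z^k=t_{j0}+(z-\mu)\sum_{k\ge1}t_{jk}z^{k-1}.
$$

This is the Lipschitz gradient identity of [3, Lemma 1], evaluated at a complex frequency. Together with (4), it gives

$$
\psi[\mathbf v](z)=\psi[\mathbf w](z)+(z-\mu)\sum_j\sum_{k\ge1}t_{jk}z^{k-1}\psi[\hat{\mathbf y}_j](z).
$$

Apply the two induction hypotheses, and then Cauchy–Schwarz with (14):

$$
\begin{aligned}
|\psi[\mathbf v](z)|^2&\le\Gamma_{\ell-1}\Big(|R[\mathbf w](\mu)|+\frac{r+1}{\sqrt{F_{\ell-1}}}\sum_j\sum_{k\ge1}r^{k-1}|t_{jk}|\,m(\mathbf y_j)\Big)^2\\
&\le\Gamma_{\ell-1}\Big(1+\frac{AJ}{F_{\ell-1}}\Big)|R[\mathbf v](\mu)|^2.
\end{aligned}
$$

The two bounds on $J$ give both claims for layer $\ell$.

With shared realizations, $\mathbf v=\mathbf v'+\sum_k\bar{\mathbf S}_k\cdots\bar{\mathbf S}_1\mathbf y_k$, where the $\mathbf y_k$ are combinations of features. Repeat the argument with one value of $j$ and with $\sum_{i\ge k}\mu^{i-k}\mathbf y_i$ in place of $t_{jk}\mathbf y_j$. Only hypothesis (5) is needed, and the constant grows by the factor $1+A$ per layer. ∎

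## Appendix C. Proof of Theorem 1

Set

$$
\theta=\frac\eta2,\qquad b=1-\frac\eta{2C_h},\qquad r=\frac b{\sqrt p},\qquad M_*^2=\frac4\theta\Big(\frac{3F}{q(1-b)}\Big)^L.
$$

Let $X\subset[-b,b]$ be finite and let $\omega$ be a probability measure on $X$. Use (3) with $\Lambda=X\cup(-X)\cup\{\pm1\}$. Choose $\alpha$ so that $\alpha^2\nu$ equals $(1-\theta)\omega$ plus masses $\theta/2$ at $1$ and at $-1$. Then $\alpha(\pm1)^2\ge\theta$.

As $\delta\to0$, we have $\beta\to1/p$ and

$$
A\to\frac{(b+\sqrt p)^2}{q(1-b^2)}<\frac2{q(1-b)}.
$$

Fix $\delta$ so small that $r<\sqrt\beta$, $1+A\le3/(q(1-b))$ and $(1+\epsilon)^2\le4(1-\delta)$.

Since $\mathbb E\|\mathbf x\|^2=n$, (2) and Fatou's lemma give $P[\tilde{\boldsymbol\Phi}-h(\mathbf S)\mathbf x]\le\epsilon^2$. Let $\psi=\psi[\sum_fw_f\hat{\mathbf x}_L^f]$. The $e_0$ coordinate in Lemma 1(a) gives

$$
\int|\psi-h|^2d\omega\le\frac{\epsilon^2}{1-\theta}. \tag{15}
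$$

Also $P[\tilde{\boldsymbol\Phi}]\le(1+\epsilon)^2$, so $m(\tilde{\boldsymbol\Phi})^2\le4$ by (13). Lemma 2 then gives $|\psi|\le M_*$ for $|z|\le r$.

The polynomial $\psi$ may depend on $\omega$, and we now remove this dependence. The analytic functions bounded by $M_*$ on $|z|<r$ form a compact convex set. The left side of (15) is continuous and convex in $\psi$, and linear in $\omega$. By the minimax theorem, one member $\psi$ of this set satisfies $|\psi-h|\le\epsilon/\sqrt{1-\theta}$ on all of $X$. By compactness, one member does so on all of $[-b,b]$.

The function $\psi(bz)$ is bounded by $M_*$ on $\mathbb D_p$. On $[-1,1]$ it differs from $h$ by at most $\epsilon(1+\theta)+C_h(1-b)\le\epsilon+\eta$. Hence

$$
M_{\epsilon+\eta}^2\le\frac8\eta\Big(\frac{6C_hF}{q\eta}\Big)^L,
$$

which implies (6). With shared realizations, $F$ is replaced by $1$ throughout.

Finally, suppose that the nonlinearities vanish and are differentiable at $0$, and that (2) holds for single edges. Scaling the input to zero shows that (2) also holds there for the linear network with slopes $(\sigma_\ell^f)'(0)$. Its mean output is $\psi(\mathbf S)\mathbf x$, with $\psi$ given by (4) and $\hat{\mathbf x}_\ell^f=\mathbf x_\ell^f$. Jensen's inequality, with weight $|\lambda|$ and inputs $(1,\pm1)$, gives $|\psi-h|\le\epsilon$ on $[-1,1]$.

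Now take weight $1$ and input $(1,1)$. Every signal equals $R[\mathbf u]\,(1,1)$ for a random scalar $R[\mathbf u]$, which we measure in $L^2$. A shift by $\bar{\mathbf S}_k$ adds a martingale increment of squared norm $(q/p)|R[\mathbf u]|^2$. These increments are orthogonal to each other and to all earlier signals. Appendix B therefore applies with $\mu=1$ only and $\beta=1/p$. Since $|R[\mathbf x]|=1$ and $|R[\tilde{\boldsymbol\Phi}]|\le2$, it gives $|\psi|\le M_*$ for $|z|\le r$. We conclude as above. ∎

## Appendix D. Proof of Lemma 3

Parseval's identity gives $\sum_k\Psi_k^2p^{-k}\le B^2$. The mean of the filter is $\sum_{k\le K}\Psi_k(b\mathbf S)^k$, and $|\Psi_k|\le B$. This proves the first bound.

By (9), a shift by $\bar{\mathbf S}_i$ multiplies the mean square norm by at most $1/p$. The terms of

$$
\bar{\mathbf S}_k\cdots\bar{\mathbf S}_1\mathbf x-\mathbf S^k\mathbf x=\sum_{i=1}^k\mathbf S^{k-i}(\bar{\mathbf S}_i-\mathbf S)\bar{\mathbf S}_{i-1}\cdots\bar{\mathbf S}_1\mathbf x
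$$

are orthogonal in $L^2$, so the mean square of this sum is at most $kqp^{-k}\|\mathbf x\|^2$. By the Minkowski and Cauchy–Schwarz inequalities, the standard deviation of the filter output is at most

$$
\sqrt q\sum_k|\Psi_k|p^{-k/2}\sqrt k\,b^k\,\|\mathbf x\|\le\frac{\sqrt q\,Bb}{1-b^2}\|\mathbf x\|.
$$

This implies the second bound. ∎

## Appendix E. Proof of Theorem 2

**Step 1: Dividing the gain.** Let $\operatorname{sn}$ be the Jacobi function of modulus $p$. Its quarter periods are $\mathsf K=\int_0^{\pi/2}(1-p^2\sin^2t)^{-1/2}dt$ and $\kappa=\kappa(p)$. Put $\tau=\pi\kappa/(4\mathsf K)$.

We use Schwarz's map [18], defined by

$$
\chi\big(\sin(\pi u/2\mathsf K)\big)=\operatorname{sn}u,\qquad|\operatorname{Im}u|<\kappa/2.
$$

It maps the interior of the ellipse with foci $\pm1$ and semiaxis sum $e^\tau$ conformally onto $\mathbb D_p$, and it maps $[-1,1]$ onto itself. Let $\varphi=\chi^{-1}$. Then $|T_m\circ\varphi|\le e^{\tau m}$ on $\mathbb D_p$. For $p\ge1/2$ we have $\pi/2\le\kappa\le\pi$ and $\pi/2\le\mathsf K=O(\log(e/q))$. Hence $\tau\le\pi/2$ and $1/\tau=O(\log(e/q))$.

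Let $\psi$ attain $M$, and expand $\psi\circ\chi=\sum_mc_mT_m$. The standard bounds on Chebyshev coefficients, on the interval and on the ellipse, give $|c_m|\le\min\{4,2Me^{-\tau m}\}$. Set

$$
D=\Big\lceil\frac1\tau\log\frac{8M}{\eta\tau}\Big\rceil,\qquad d=\Big\lceil\frac DL\Big\rceil,\qquad b=1-\frac\eta{4C_h},\qquad\mathbf X=\varphi(b\mathbf S).
$$

The matrix $\mathbf X$ is symmetric with norm at most $1$. Truncation at $D$ and scaling by $b$ each cost at most $\eta/4$, so

$$
\Big\|\sum_{m\le D}c_mT_m(\mathbf X)-h(\mathbf S)\Big\|_2\le\epsilon-\frac\eta2. \tag{16}
$$

We use the filters of Lemma 3 for the functions $T_m\circ\varphi$ with $m\le d$, and for $2T_d\circ\varphi$. All are bounded on $\mathbb D_p$ by

$$
B=2e^{\tau d}=O\big(M^{1/L}/(\eta\tau)\big).
$$

Set

$$
V=\frac{qB^2}{(1-b)^2},\qquad\rho=\frac\eta{16L^2(D+1)},\qquad Q=\Big\lceil4+\frac{8V}{\rho^2}\Big\rceil.
$$

Let $K$ be the least order with $Bb^{K+1}/(1-b)\le\rho/4$. It is polynomial in $\Xi$.

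**Step 2: The recurrence.** Normalize $\|\mathbf x\|=1$, and measure random vectors in $L^2$. After layer $\ell$, the network will hold vectors $\mathbf t_m$ for $0\le m\le\ell d$ such that

$$
\mathbf t_m=\begin{cases}T_m(\mathbf X)\mathbf x+\mathbf r_m,&m\le d,\\[2pt]
2T_d(\mathbf X)\mathbf t_{m-d}-\mathbf t_{|m-2d|}+\mathbf r_m,&m>d,\end{cases}
\qquad\|\mathbf r_m\|\le\rho. \tag{17}
$$

Without the residuals, the solution is $T_m(\mathbf X)\mathbf x$. Solving the recurrence along a residue class modulo $d$ writes the error as a sum of at most $L+1$ terms $\pm U_i(T_d(\mathbf X))\mathbf r_{m'}$ with $i<L$. Here $U_i$ is the Chebyshev polynomial of the second kind, which is bounded by $i+1$ on $[-1,1]$. So (17), up to any given layer, implies

$$
\|\mathbf t_m-T_m(\mathbf X)\mathbf x\|\le2L^2\rho,\qquad\|\mathbf t_m\|\le2. \tag{18}
$$

By (16) and (18), the readout $\sum_{m\le D}c_m\mathbf t_m$ has error at most $\epsilon-\eta/2+8(D+1)L^2\rho=\epsilon$.

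**Step 3: The ReLU network.** Store each $\mathbf t_m$ in a bundle of $2Q$ nonnegative features $\mathbf z_a^\pm$ satisfying

$$
\mathbf t_m=\frac1Q\sum_{a=1}^Q(\mathbf z_a^+-\mathbf z_a^-),\qquad\frac1{Q^2}\sum_{a=1}^Q\big(\|\mathbf z_a^+\|^2+\|\mathbf z_a^-\|^2\big)\le1. \tag{19}
$$

Existing bundles pass to the next layer without error through filters of order zero. For a new bundle, define a pre-activation $\mathbf u$ as follows.

- In the first layer, apply the filter for $T_m\circ\varphi$ to $\mathbf x$.
- In later layers, apply the filter for $2T_d\circ\varphi$ to each feature in the bundle of $\mathbf t_{m-d}$. Sum the results with weights $\pm1/Q$, and subtract $\mathbf t_{|m-2d|}$ through the coefficients of order zero.

By independence, Lemma 3 and (19), the variance of $\mathbf u$ given the previous layers has expectation at most $V$. Take $2Q$ conditionally independent copies $\mathbf u_a^\pm$ of $\mathbf u$, and set $\mathbf z_a^\pm=\operatorname{ReLU}(\pm\mathbf u_a^\pm)$.

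Since $\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)=u$, the new vector $\mathbf t_m$ has the same conditional mean as $\mathbf u$. The ReLU does not increase variance, so the fluctuation around this mean has norm at most $\sqrt{2V/Q}\le\rho/2$. By Lemma 3 and (18) for earlier layers, truncation contributes at most $\rho/2$.

This proves (17), and hence (18), for the new bundle. Its conditional mean thus has norm at most $2$. The second expression in (19) equals $\|\mathbf u\|^2/Q\le(4+V)/Q\le1$, which closes the induction. The width is $2Q(Ld+1)$, which satisfies (7).

With shared realizations, take $Q=1$. The two copies coincide, so the network applies each filter directly to $\mathbf x$ or to $\mathbf t_{m-d}$. The fluctuation is then at most $2\sqrt V$. This is at most $\rho/2$ under the stated condition. ∎

## Appendix F. Proof of Corollary 1

We show that for fixed $\epsilon\in(0,1)$, uniformly in the stated range of $p$,

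$$
\log M_\epsilon(h,p)\le\tfrac12\kappa N+o(N) \tag{20}
$$

for every polynomial $h$ in the statement, with equality for $T_N$. Markov's inequality allows $C_h=N^2$. Theorems 1 and 2 with $\eta=\frac12\min\{\epsilon,1-\epsilon\}$ then give the corollary, since $\Xi$ is polynomial in $N$.

We keep the notation of Appendix E and write $\operatorname{sn}=\sin\circ\operatorname{am}$. The derivative of $\operatorname{am}$ is $\operatorname{dn}$, where $\operatorname{dn}^2=1-p^2\operatorname{sn}^2$.

**Upper bound.** We have $|\operatorname{dn}|\le1$ on the real line and $|\operatorname{dn}|\le\sqrt2$ on the strip $|\operatorname{Im}u|<\kappa/2$. The three lines theorem gives $|\operatorname{dn}u|\le e^{|\operatorname{Im}u|}$. For $|\operatorname{Im}u|\le t=N^{-1/2}$, it follows that $|\operatorname{Im}\operatorname{am}u|\le te^t$.

Since $h\circ\sin$ is a trigonometric polynomial of degree at most $N$ bounded by $1$, we get $|h(\operatorname{sn}u)|\le\exp(Nte^t)$ there. With $\omega_m=\pi m/(2\mathsf K)$, the Chebyshev coefficients of $h\circ\chi$ thus satisfy

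$$
|c_m|\le2\min\{1,\exp(t(Ne^t-\omega_m))\}.
$$

The terms with $\omega_m>N+N^{3/4}$ have total size $O(\mathsf K\sqrt N\,e^{-N^{1/4}})$ on $[-1,1]$. This tends to zero because $\mathsf K=O(N^2)$. There are $O(N\mathsf K)$ other terms $c_mT_m\circ\varphi$, and each is bounded on $\mathbb D_p$ by $2e^{\kappa\omega_m/2}$. This proves (20).

**Lower bound.** Suppose that $\log M_\epsilon(T_N,p)\le\zeta\kappa N/2$ along a sequence of $N$ and $p$, for some $\zeta<1$. Let $\psi_N$ attain the gain. The three lines theorem gives

$$
|\psi_N(\operatorname{sn}(w/N))|\le2e^{\zeta|\operatorname{Im}w|}\quad\text{for }|\operatorname{Im}w|<\kappa N/2.
$$

A subsequence converges locally uniformly to an entire function $f$, which is real on the real line and obeys the same bound.

For real $w$, we have $T_N(\operatorname{sn}(w/N))=\cos(N\pi/2-N\operatorname{am}(w/N))$. Moreover, $N\operatorname{am}(w/N)\to w$ uniformly in $p$. Fixing $N$ modulo $4$, we obtain a real $w_0$ with

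$$
|f(w)-\cos(w-w_0)|\le\epsilon<1\quad\text{for all real }w.
$$

So $f(w_0)\ne0$, and $f$ has at least $2\lfloor t/\pi\rfloor$ zeros within distance $t$ of $w_0$. Jensen's formula on the circle of radius $t$ about $w_0$ gives

$$
\frac{2t}\pi-O(\log t)\le\frac{2\zeta t}\pi+O(1).
$$

This fails for large $t$, so equality holds in (20) for $T_N$. ∎

## References

[1] F. Gama, J. Bruna, A. Ribeiro, Stability properties of graph neural networks, IEEE Trans. Signal Process. 68 (2020).

[2] E. Isufi, A. Loukas, A. Simonetto, G. Leus, Filtering random graph processes over random time-varying graphs, arXiv:1705.00442.

[3] Z. Gao, E. Isufi, A. Ribeiro, Stability of graph convolutional neural networks to stochastic perturbations, arXiv:2106.10526.

[4] Z. Gao, E. Isufi, A. Ribeiro, Stochastic graph neural networks, arXiv:2006.02684.

[5] Z. Gao, E. Isufi, Learning stochastic graph neural networks with constrained variance, arXiv:2201.12611.

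[6] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, X. Dong, On the stability of graph convolutional neural networks: a probabilistic perspective, arXiv:2506.01213.

[7] M. Telgarsky, Benefits of depth in neural networks, COLT, 2016.

[8] A. Loukas, What graph neural networks cannot learn: depth vs width, ICLR, 2020.

[9] J. J. Bussgang, Crosscorrelation functions of amplitude-distorted Gaussian signals, MIT RLE Technical Report 216, 1952.

[10] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Commun. Math. Phys. 325 (2014).

[11] S. Rangan, P. Schniter, A. K. Fletcher, Vector approximate message passing, IEEE Trans. Inf. Theory 65 (2019).

[12] R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. 48 (2020).

[13] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, COLT, 2020.

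[14] N. Hale, L. N. Trefethen, New quadrature formulas from conformal maps, SIAM J. Numer. Anal. 46 (2008).

[15] M. S. Paterson, L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, SIAM J. Comput. 2 (1973).

[16] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956.

[17] E. S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019, Chapter 5.

[18] Z. Nehari, Conformal Mapping, McGraw-Hill, 1952, Chapter VI.
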